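# Maximum probability paths in time-restricted cascades: an efficient approximation scheme for decaying influence and polynomial hardness for growing influence

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Influence diffusion model; Time restriction; Stochastic shortest path; Approximation scheme

## Abstract

Many scalable methods for influence maximization rely on maximum probability paths. In the Continuously activated and Time-restricted Independent Cascade (CT-IC) model, Kim, Lee and Yu showed that these paths violate the principle of optimality and described their computation as intractable. This paper determines how well they can be approximated when the delay probabilities up to the time limit $T$ are listed as rational numbers.

We give a deterministic algorithm that finds a path whose probability is at least $1-\varepsilon$ times the optimum, in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N)$ for input size $N$. The time limit is not relaxed, and the optimum may be exponentially small. The algorithm applies whenever the edge delays are independent and each has a decreasing or log-concave distribution. This covers every decay function of CT-IC model.

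We also prove that the problem is strongly NP-hard in CT-IC model with general decay functions. Under the exponential time hypothesis, exponential dependence on some power of $1/\varepsilon$ is necessary. Finally, if repeated trials may become more persuasive instead of less, approximation within a factor $T^{1/2-\varepsilon}$ is NP-hard, even for unimodal delays.

## 1. Introduction

A company hands a sample of its product to one customer and wants to know how another person is most likely to be persuaded before the campaign closes. In the Independent Cascade (IC) model [1] the answer is easy to find. The probability of a path is a product of edge probabilities, so Dijkstra's algorithm gives the best one. Scalable seed selection methods such as PMIA [2] are built on these paths.

Kim, Lee and Yu [3] proposed CT-IC model, in which an active node keeps trying to activate its neighbors, with decaying success probability, until a time limit $T$. They showed that each edge then carries a *matrix* weight, and that a sub-path of a best path need not be a best path. They concluded that structures based on best paths are intractable, and enumerated all paths above a threshold instead. However, the failure of Dijkstra's algorithm is not a hardness proof, and it says nothing about approximation.

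The same question is known in operations research as the on-time arrival path problem [4]. The approximation schemes known for general distributions both extend the deadline and lose an *additive* $\varepsilon$ in probability [5,6]. Neither relaxation suits influence paths, whose probabilities are tiny and sensitive to the deadline.

This paper removes both relaxations for CT-IC model. Our main result (Theorem 4) is a deterministic algorithm that returns, for every pair of nodes, a path $p$ with
$$\Pr[p\text{ succeeds within }T]\ \ge\ (1-\varepsilon)\max_{p'}\Pr[p'\text{ succeeds within }T].$$
It runs in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N)$, where the input lists the delay probabilities up to $T$. It requires the delays to be independent and each of them to be *decreasing* or *log-concave*.

Three hardness results complement the algorithm. Exact optimization is NP-hard already for exponential decay (Theorem 1). For general decay functions there is no fully polynomial approximation scheme unless P = NP. Under the exponential time hypothesis (ETH), our dependence on $\varepsilon$ is optimal up to the degree of the polynomial in the exponent (Theorem 2). If decay is replaced by growth, even a factor $T^{1/2-\varepsilon}$ is NP-hard (Theorem 3). Thus the decay assumption, adopted in [3] on empirical grounds, has a large computational effect.

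The algorithm rests on a weaker principle of optimality that does hold. We treat unused time as one more edge and tilt all delay distributions until the deadline is a typical outcome. The probability of a path is then determined, up to a small relative error, by one multiplicative weight and $\mathrm{poly}(1/\varepsilon)$ statistics. Among sub-paths with nearly equal statistics, it suffices to keep the heaviest.

Section 2 discusses earlier work. Section 3 defines the problem and proves the hardness results. Section 4 analyzes the probability of a single path, Section 5 presents the algorithm, and Section 6 concludes.

## 2. Related work

**Influence diffusion with a time limit.** Besides CT-IC model, Chen, Lu and Zhang [7] study cascades with random meeting times and a deadline, and give tree-based heuristics. Gomez-Rodriguez et al. [8] use exponential, power-law and Rayleigh delays. Our results concern the path problem in such models. They do not change the approximation ratio of seed selection.

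**On-time arrival paths.** The problem goes back to Frank [4]. When the route may be revised during the trip, dynamic programming applies. For a route fixed in advance there are exact search methods without a polynomial bound [9]. NP-hardness is known for general distributions with times written in binary [10]. Our reductions use polynomially bounded $T$ and restricted distributions.

For Gaussian delays, when some path meets the deadline in expectation, there is a quasi-polynomial exact algorithm [11] and a fully polynomial scheme [12]. Yang and Nikolova [13] treat the opposite Gaussian regime, with a guarantee that requires the returned probability to exceed a constant.

The closest general results are those of Li and Deshpande [5] and Li and Yuan [6]. They allow arbitrary distributions and find a path that arrives within $(1+\varepsilon)T$ with probability at least $\mathrm{OPT}-\varepsilon$. For stochastic knapsack, De [14] keeps the capacity exact for several classes of distributions, still with additive error in probability. We know of no published relative-error scheme with an exact deadline for decreasing or log-concave delays.

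**Borrowed techniques.** Exponential tilting and the representation of a decreasing distribution as a mixture of uniform ones are classical. Summarizing a solution by a few transform values follows Li and Deshpande [5]. Rounding once per level of repeated squaring is familiar from approximate shortest paths [15]. Theorem 3 combines the convexity argument of Behrend [16] with polynomial fingerprinting.

## 3. Maximum probability path problem

In this section, we explain the choice of guarantee (Section 3.1), define the problem (Section 3.2), and prove its hardness properties (Section 3.3).

### 3.1. Motivation

If each edge succeeds with probability $1/100$, a path of four edges succeeds with probability at most $10^{-8}$. An additive guarantee cannot distinguish it from a useless path. Extending the deadline is also unsafe, since a path can succeed surely within $T+1$ steps and never within $T$. We therefore ask for relative error at the original deadline.

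### 3.2. Problem definition

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, and let $T\ge1$. Each edge $e$ has an independent delay, which equals $t$ with probability $d_e(t)$. The input lists the rational numbers $d_e(0),\dots,d_e(T)$, whose sum is at most one. Its total bit length is $N$. Edges whose table is zero are deleted.

The probability of a path $p=(e_1,\dots,e_l)$ is
$$\mathit{inf}_p=\sum_{t_1+\dots+t_l\le T}\ \prod_{i=1}^l d_{e_i}(t_i).\tag{1}$$
This is the matrix product of [3, Lemma 3], and it can be evaluated exactly in polynomial time. A *maximum probability path* from $u$ to $v$ maximizes (1).

We also use (1) for walks. Deleting a cycle from a walk cannot decrease (1), so it suffices to find a good walk.

A table is *decreasing* if it is nonincreasing from its first positive entry onward. It is *log-concave* if its support is an interval and $d(t)^2\ge d(t-1)d(t+1)$. It is *admissible* if it has either property. Geometric, Poisson and binomial delays have these shapes, as do gamma and Weibull delays rounded up to integers.

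In CT-IC model, the trial on $e$ made $t$ steps after its tail becomes active succeeds with probability $pp_t(e)=pp_0(e)f_e(t)$, where $f_e$ is nonincreasing and $f_e(0)=1$. Hence $d_e(0)=0$ and
$$d_e(t)=pp_{t-1}(e)\prod_{i=0}^{t-2}\bigl(1-pp_i(e)\bigr)\qquad(t\ge1).$$
Every CT-IC table is therefore decreasing.

### 3.3. Hardness properties

All three reductions use a *chain* of $\ell$ stages in series. Each stage offers two internally disjoint routes of two edges each, so a path is a sequence of $\ell$ binary choices. A *sure edge* has $pp_t=1$ for all $t$, and hence delay one.

**Theorem 1.** *Fix a rational $q\in(0,1]$. Finding a maximum probability path in CT-IC model is NP-hard even if $f_e(t)=q^t$ for every edge.*

**Proof.** We reduce from Partition with positive integers $a_1,\dots,a_\ell$ of sum $A$. Set $T=2\ell+1$. At most one trial may fail, so
$$\mathit{inf}_p=\Bigl(\prod_{e\in p}pp_0(e)\Bigr)\Bigl(1+q\sum_{e\in p}(1-pp_0(e))\Bigr).$$
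Put $\Delta=1+5q\ell/4$, $\alpha=4\Delta/q-1$ and $\eta=1/(20\alpha^3A^3)$. For the choice $x_i\in\{-1,1\}$ at stage $i$, let $y_i=\eta x_ia_i$. Give the two edges of that route the probabilities $(1+\alpha y_i)/2$ and $(1+(1-\alpha)y_i)/4$.

The second factor above is then $\Delta(1-\sum_i y_i)$. Expand $\ln \mathit{inf}_p$ using $|\ln(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$. The linear terms cancel, and $\sum_i y_i^2$ does not depend on the path. Therefore
$$\ln \mathit{inf}_p=\text{constant}-\frac{\eta^2}{2}\Bigl(\sum_i x_ia_i\Bigr)^2+\text{error},\qquad|\text{error}|\le3(\alpha\eta A)^3=\frac{3\eta^2}{20}.$$
If a partition exists, every optimal path encodes one. □

The next theorem uses only polynomially bounded numbers.

**Theorem 2.** *With general nonincreasing $f_e$, the problem is strongly NP-hard and has no fully polynomial approximation scheme unless P = NP. Under ETH there is $a>0$ such that no $(1-\varepsilon)$-approximation scheme runs in time $2^{O(\varepsilon^{-a})}\mathrm{poly}(N)$.*

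**Proof.** We reduce from Max-Cut on a graph with nodes $1,\dots,\ell$ and $h$ edges. Let $D=20h+20$. For the $j$th edge, give one endpoint the polynomial $z^{10j}(1-z)^3$ and the other endpoint $z^{D-5-10j}(1-z)^3$. These polynomials have disjoint supports inside $\{1,\dots,D\}$. Let $P_i$ be the sum of those given to node $i$, and define
$$Q(z)=\sum_{t=1}^{D}7(2D-t)z^t,\qquad Q_{i,x}=Q+xP_i\quad(x=\pm1).$$
The coefficients $b_1,\dots,b_D$ of $Q_{i,x}$ lie in $(0,14D]$ and satisfy $b_{t+1}\le b_t-1$.

Put $B=14\ell D^2$ and $\delta=1/(8B^3)$. Route $x$ of stage $i$ consists of a sure edge and an edge with $\sum_t d(t)z^t=z(1+\delta Q_{i,x})/2$. Set $T=2\ell+D$.

This is a CT-IC instance. Indeed, $pp_0=1/2$, $pp_t=0$ for $t>D$, and
$$pp_t=\frac{\delta b_t}{1-\delta\sum_{j<t}b_j}\le 28\delta D\qquad(1\le t\le D).$$
For $1\le t<D$, the ratio $pp_{t+1}/pp_t=b_{t+1}/(b_t-b_t\,pp_t)$ is at most one because $b_t\,pp_t\le1$.

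Write $\langle R\rangle=[z^D]\,R/(1-z)$ for the sum of the coefficients of $R$ up to degree $D$. Then $2^\ell \mathit{inf}_p=\langle\prod_i(1+\delta Q_{i,x_i})\rangle$. We have $\langle P_i\rangle=0$. We also have $\langle QP_i\rangle=0$, because second differences of a linear sequence vanish. Finally,
$$\langle z^{k+k'}(1-z)^6\rangle=[z^{D-k-k'}](1-z)^5.$$
This equals $-1$ when $k,k'$ are the two exponents of one graph edge, and it equals zero for every other pair of our exponents. Consequently
$$2^\ell \mathit{inf}_p=\text{constant}-\delta^2\sum_{\text{edges }ij}x_ix_j+\text{error},\qquad|\text{error}|\le\sum_{k\ge3}(\delta B)^k\le\delta^2/4.$$
A cut that is not maximum loses more than $\delta^2$, while $2^\ell \mathit{inf}_p\le2$. So a $(1-\delta^2/2)$-approximate path gives a maximum cut.

Since $1/\delta$ is polynomial, the first two claims follow. Composing with a polynomial reduction from 3-SAT gives the third. □

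We now reverse the decay assumption. The idea is that the deadline can force many independent delays to agree on one value. That value then selects a test applied to the whole path.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. Suppose that $pp_t(e)$ is nondecreasing for $0\le t<T$. It is NP-hard to find a path whose probability is within a factor $T^{1/2-\varepsilon}$ of the optimum, even if every delay table is unimodal.*

**Proof.** We reduce from Exact Cover: given $A\in\{0,1\}^{h\times\ell}$, decide whether $Ax=\mathbf 1$ for some $x\in\{0,1\}^\ell$.

Let $D=\lceil2/\varepsilon\rceil$ and $B=(h+\ell)^{D+2}$, and take a prime $q\in[B^D,2B^D]$. For $y\in\{0,\dots,B-1\}^D$, let $\bar y$ be the integer with digits $y$ in base $B$. Define the following residues in $\{0,\dots,q-1\}$:
$$F_i(y)=\sum_{j=1}^h A_{ji}\bar y^{\,j-1}\bmod q,\qquad F_0(y)=\sum_{j=1}^h\bar y^{\,j-1}\bmod q.$$
Let $\mathbf b=(\ell B,\dots,\ell B,\ \ell DB^2,\ \ell q)\in\mathbb Z^{D+2}$, and define sets of nonnegative vectors
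$$\Gamma_{i,x}=\{(y,\ \|y\|^2,\ xF_i(y))\}_y,\qquad \Gamma_0=\{\mathbf b-(\ell y,\ \ell\|y\|^2,\ F_0(y)+jq)\}_{y,\ 0\le j<\ell}.$$

Fix $x\in\{0,1\}^\ell$. Choose one vector from each $\Gamma_{i,x_i}$, with parameter $y_i$, and one from $\Gamma_0$, with parameter $y$. If they sum to $\mathbf b$, then $\sum_i y_i=\ell y$ and $\sum_i\|y_i\|^2=\ell\|y\|^2$. This gives $\sum_i\|y_i-y\|^2=0$, so all parameters agree.

The number of choices with sum $\mathbf b$ is therefore the number of $y$ satisfying
$$\sum_{j=1}^h\bigl((Ax)_j-1\bigr)\bar y^{\,j-1}\equiv0\pmod q.$$
It is $B^D$ if $Ax=\mathbf 1$, and at most $h-1$ otherwise.

Encode vectors as integers in the mixed radix with bases $2\mathbf b_k+1$. None of the sums above produces a carry. Let $T_0$ encode $\mathbf b$, and put $T=T_0+2\ell+1=O_D(B^{2D+3})$.

Route $x$ of stage $i$ has a sure edge and an edge associated with $\Gamma_{i,x}$. Append a final edge associated with $\Gamma_0$. Put $K=T^{\ell+1}$. For an edge associated with $\Gamma$ and $1\le t\le T$, set
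$$d(t)=\begin{cases}K^{t-T-1}&\text{if }t-1\text{ encodes a vector of }\Gamma,\\ K^{t-T-2}&\text{otherwise.}\end{cases}$$
This table has polynomial bit length, sums to less than one, and is nondecreasing. So it is unimodal, and its trial probabilities are nondecreasing.

Divide (1) by $K^{T-\ell-(\ell+1)(T+1)}$. Each choice of vectors with sum $\mathbf b$ contributes one. Each other tuple of delays contributes at most $1/K$, and there are at most $K$ tuples. The normalized probability is thus at least $B^D$ if $Ax=\mathbf 1$, and at most $h$ otherwise. The gap is at least $B^{D-1}$, which exceeds $T^{1/2-\varepsilon}$ on all sufficiently large instances. □

## 4. Approximate computation of path probability

From now on all tables are admissible. Each edge is labeled either decreasing or log-concave, according to a property it has. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

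Fix $z\in(0,1)$ and put $s=1/(1-z)$. Define $M_e=\sum_{t\le T}d_e(t)z^t$, and let the *tilted delay* $X_e$ have distribution $d_e(t)z^t/M_e$. For a walk $p$, let $M_p=\prod_{e\in p}M_e$ and $X_p=\sum_{e\in p}X_e$, using an independent variable for each traversal.

Represent unused time by an independent geometric variable $Z$ with $\Pr[Z=t]=z^t/s$ for $t\ge0$. Put $S=X_p+Z$ and $H_p(t)=\Pr[S=t]$. Expanding this convolution gives
$$\mathit{inf}_p=s\,z^{-T}M_p\,H_p(T).\tag{2}$$

For a decreasing edge, let $Y_e$ be $X_e$ minus its least possible value. Let $Y$ be the sum of these variables along $p$, and put $W=S-Y$. Tilting and convolution preserve log-concavity [17], so $W$ and $W-Z$ are log-concave. We write
$$\nu=\operatorname{Var}Y,\qquad\tau^2=1+\operatorname{Var}W,\qquad\sigma^2=\tau^2+\nu.$$
Since $\operatorname{Var}Z=s^2-s$, we have $s\le2\tau$.

We study $Y$ (Section 4.1), then $W$ (Section 4.2), and then their sum (Section 4.3).

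### 4.1. Case of decreasing delays

For $b>0$, put $\nu_b=\sum_e\mathbb E\min(Y_e,b)^2$.

**Lemma 1.**

*(a) For $t\ge1$,*
$$\mathbb EY_e^2\le4\operatorname{Var}Y_e,\qquad\mathbb EY_e^3\le3s\,\mathbb EY_e^2,\qquad\Pr[Y_e=t]\le3\,\mathbb EY_e^2/t^3.$$
*Moreover, $\nu_b\ge\nu/2$ whenever $b\ge6s$.*

*(b) For $|\theta|\le\pi$, $\ |\mathbb Ee^{i\theta Y}|\le\exp\bigl(-c\,\nu_b\min(\theta^2,b^{-2})\bigr)$.*

*(c) For an interval $I$ of length at most $w$, where $w\ge1$, $\ \Pr[Y\in I]\le C\bigl(w/\sqrt{\nu_b}+b^2/\nu_b\bigr)$.*

**Proof.** (a) The distribution of $Y_e$ is nonincreasing, so $Y_e$ is uniform on $\{0,\dots,J\}$ for a random $J$. Thus $\operatorname{Var}Y_e\ge\mathbb E[J(J+2)/12]$ and $\mathbb EY_e^2=\mathbb E[J(2J+1)/6]$. This proves the first inequality.

The sequence $\Pr[Y_e=t]z^{-t}$ is also nonincreasing. Hence the distribution proportional to $t^2\Pr[Y_e=t]$ is stochastically dominated by the one proportional to $t^2z^t$. The latter has mean $s(1+4z+z^2)/(1+z)\le3s$, which proves the second inequality.

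The third follows from $\mathbb EY_e^2\ge\Pr[Y_e=t]\sum_{j\le t}j^2$. For the last claim, use $\min(Y_e,b)^2\ge Y_e^2-Y_e^3/b$.

(b) Let $\psi$ be the characteristic function of the uniform distribution on $\{0,\dots,J\}$. If $(J+1)|\theta|\ge2\pi$, then $|\psi(\theta)|\le\pi/((J+1)|\theta|)\le1/2$. Otherwise, let $\Delta$ be the difference of two independent samples. Then
$$1-|\psi(\theta)|^2=\mathbb E[1-\cos\theta\Delta]\ge c\,\theta^2\,\mathbb E\bigl[\Delta^2;\ |\Delta|\le(J+1)/2\bigr]\ge c\,\theta^2J^2.$$
Average over $J$ and use $Y_e\le J$. This gives
$$|\mathbb Ee^{i\theta Y_e}|\le1-c\,\mathbb E\min(\theta^2Y_e^2,1)\le1-c\min(\theta^2,b^{-2})\,\mathbb E\min(Y_e,b)^2.$$
Multiplying over the edges proves (b).

(c) Esseen's inequality [18] states that $\Pr[Y\in I]\le Cw\int_{|\theta|\le1/w}|\mathbb Ee^{i\theta Y}|\,d\theta$. By (b), this is at most $C(w/\sqrt{\nu_b}+e^{-c\nu_b/b^2})$. □

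### 4.2. Case of log-concave delays

Let $W$ be any log-concave integer variable, with mass function $g$, mean $\mu$, and $\tau^2=1+\operatorname{Var}W$. Bobkov, Marsiglietti and Melbourne [19] prove that
$$\max_y g(y)\le2/\sqrt{1+4\operatorname{Var}W}\le2/\tau.\tag{3}$$

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following properties.*

*(a) $g(y)\ge c/\tau$ for every integer $y$ with $|y-\mu|\le\max(1/2,c_0\tau)$.*

*(b) If $c_0\tau\ge4$, then $|g(y)-g(y')|\le C|y-y'|/\tau^2$ for integers $y,y'$ within $c_0\tau/2$ of $\mu$.*

**Proof.** (a) We may assume $g(y)<1/2$. We first claim that $\mathbb E|W-\mu|\ge c_1\tau$ for an absolute $c_1\in(0,1)$. For $\tau$ above an absolute $\tau_0$, this follows from (3). For $\tau\le\tau_0$, require $c_0\le1/(2\tau_0)$. Every integer other than $y$ is then at distance at least $1/2$ from $\mu$, so $\mathbb E|W-\mu|\ge1/4$.

By unimodality and reflection, assume $g(t)\le g(y)$ for $t\ge y$. For any $A\ge1$, separating the values below $y$ and the values above $\mu+A\tau$ gives
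$$c_1\tau/2\le\mathbb E(W-\mu)_+\le c_0\tau+2A^2\tau^2g(y)+\tau/A.$$
Taking $A=8/c_1$ and $c_0\le c_1/8$ proves (a).

(b) By (a) and (3), the concave sequence $\ln g$ varies by at most $C$ within distance $c_0\tau$ of $\mu$. Its increments in the inner half of that interval are therefore $O(1/\tau)$. Multiplying by the bound (3) proves (b). □

### 4.3. Case of a general path

The sum $S$ need not be close to Gaussian, and its mass function may have jumps. The next lemma shows that no significant jump occurs at its mean. This is what allows us to keep the deadline exact.

Below, $\beta>0$ is at most a sufficiently small absolute constant, and $\gamma=\beta^{24}$.

**Lemma 3.** *If the integers $t,t'$ are within $\gamma\tau$ of $\mathbb ES$, then $|H_p(t)-H_p(t')|\le C\beta/\sigma$.*

**Proof.** Assume $w=t'-t\ge1$, so that $1\le w\le2\gamma\tau$. Let $g$ be the mass function of $W$. We have
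$$H_p(t')-H_p(t)=\sum_y\bigl(g(y+1)-g(y)\bigr)\Pr[t-y\le Y<t'-y].$$
By unimodality and (3), $\sum_y|g(y+1)-g(y)|\le4/\tau$. Lemma 1(c) with $b=6s$ gives
$$|H_p(t')-H_p(t)|\le\frac C\tau\Bigl(\frac{\gamma\tau}{\sqrt\nu}+\frac{s^2}{\nu}\Bigr).\tag{4}$$

If $\sigma>\tau/\beta$, then $\nu\ge\sigma^2/2$, and (4) is at most $C(\gamma/\sigma+\tau/\sigma^2)\le C\beta/\sigma$. So assume $\sigma\le\tau/\beta$. It now suffices to prove the bound $C\beta^2/\tau$.

*Case 1: $\nu\le\beta^2\tau^2$.* By Chebyshev's inequality, $|Y-\mathbb EY|\le c_0\tau/4$ except with probability $C\beta^2$. When this holds, $t-Y$ and $t'-Y$ are within $c_0\tau/2$ of $\mathbb EW$. Since $\tau\ge1/(2\gamma)$, Lemma 2(b) applies. Together with (3), it bounds the difference by $C(\gamma+\beta^2)/\tau$.

*Case 2: $\nu>\beta^2\tau^2$ and $s\le\beta^2\tau$.* Here (4) is at most $C(\gamma/\beta+\beta^2)/\tau$.

*Case 3: $s>\beta^2\tau$.* The mass function of $Z$ is at most $1/s$, and on the nonnegative integers its increments have size at most $1/s^2$. Hence
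$$|H_p(t')-H_p(t)|\le w/s^2+P/s,\qquad P=\Pr[t<X_p\le t'].$$
The first term is at most $2\gamma/(\beta^4\tau)$. It remains to prove $P\le C\beta^4$.

Write $X_p=Y+W'$ with $W'=W-Z$, and set $b=\beta^4s$. If $\operatorname{Var}W'\ge\beta^4s^2$, then (3) gives $P\le2w/(\beta^2s)\le4\gamma/\beta^4$. If $\nu_b\ge\beta^4s^2$, then Lemma 1(c) gives $P\le C(\gamma/\beta^4+\beta^4)$.

Otherwise, the variable $W'+\sum_e\min(Y_e,b)$ has variance at most $2\beta^4s^2$ and mean at most $\mathbb EX_p$. Also,
$$t\ge\mathbb ES-\gamma\tau=\mathbb EX_p+s-1-\gamma\tau\ge\mathbb EX_p+s/2.$$
By Chebyshev's inequality, the outcomes in which every $Y_e\le b$ contribute at most $8\beta^4$ to $P$.

For the outcomes with $Y_e>b$, condition on all the other delays. At most $w$ values of $Y_e$ put $X_p$ in $(t,t']$. By Lemma 1(a), these outcomes contribute in total at most
$$\sum_e\frac{3w\,\mathbb EY_e^2}{b^3}\le\frac{12w\nu}{b^3}\le\frac{24\gamma\tau\cdot\tau^2\beta^{-2}}{\beta^{18}\tau^3}=24\beta^4.\qquad□$$

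It follows that low frequencies determine $H_p(T)$. For an integer $w\ge0$, let $U$ be the difference of two independent uniform variables on $\{0,\dots,w\}$, independent of $S$. Its characteristic function $\kappa_w$ satisfies
$$0\le\kappa_w(\theta)\le\min\Bigl(1,\frac{\pi^2}{(w+1)^2\theta^2}\Bigr)\qquad(|\theta|\le\pi).$$

**Lemma 4.** *Suppose that $|\mathbb ES-T|\le1$ and $\gamma\tau/8-1\le w\le\gamma\tau/2$. For every $\Theta>0$,*
$$H_p(T)=\frac1{2\pi}\int_{|\theta|\le\min(\pi,\Theta)}\mathbb E\bigl[e^{i\theta(S-T)}\bigr]\kappa_w(\theta)\,d\theta+O\Bigl(\frac\beta\sigma+\frac1{\gamma^2\sigma^2\Theta}\Bigr).$$

**Proof.** If $w=0$, then $\Pr[S+U=T]=H_p(T)$. If $w\ge1$, then $w+1\le\gamma\tau$, and Lemma 3 shows that these two numbers differ by $O(\beta/\sigma)$.

By Fourier inversion, $\Pr[S+U=T]$ equals the displayed integral term taken over $[-\pi,\pi]$. So it suffices to bound the integrand by $C/(\gamma\sigma\theta)^2$.

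We have $\kappa_w(\theta)\le C/(\gamma\tau\theta)^2$, which is enough when $\nu\le\tau^2$. When $\nu>\tau^2$, Lemma 1 with $b=12\tau$ gives
$$|\mathbb Ee^{i\theta Y}|\le\frac{C}{\sigma^2\min(\theta^2,\tau^{-2})}.$$
For $|\theta|\le1/\tau$ this is already enough. For $|\theta|>1/\tau$, multiply it by the bound on $\kappa_w$. □

To turn this additive error into a relative one, we need a lower bound. Call $z$ *centered* for $p$ if either

- $T-1/2\le\mathbb ES\le T$, or
- $T$ is the least possible value of $S$ and $\mathbb ES\le T+1/2$.

**Lemma 5.** *If $z$ is centered for $p$, then $H_p(T)\ge c/\sigma$.*

**Proof.** Under the second condition, Markov's inequality gives $H_p(T)\ge1/2$. Under the first, suppose that $\sigma H_p(T)\to0$ along a sequence of instances. Pass to a subsequence on which $\sigma/\tau$, $s/\tau$ and $z$ converge in $[0,\infty]$.

Lemma 1(a) gives $\sum_e\mathbb E|Y_e-\mathbb EY_e|^3\le Cs\nu$. So Lyapunov's central limit theorem applies to $Y$ whenever $s^2/\nu\to0$. We derive a contradiction in each of four cases.

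*Case 1: $\sigma/\tau\to\infty$.* Then $(S-T)/\sigma$ converges to a standard normal variable. Fix $\beta$ and $K$, and apply Lemma 4 with $w=\lfloor\gamma\tau/2\rfloor$ and $\Theta=K/\sigma$. Since $w/\sigma\to0$,
$$\liminf\sigma H_p(T)\ge\frac1{2\pi}\int_{-K}^Ke^{-y^2/2}\,dy-C\Bigl(\beta+\frac1{\gamma^2K}\Bigr).$$
The right side is positive if we choose $\beta$ small and then $K$ large.

*Case 2: $\sigma/\tau$ is bounded and $s/\tau\to0$.* Then $\tau\to\infty$, and $(Y-\mathbb EY)/\tau$ converges to a centered normal variable, possibly degenerate. With probability bounded away from zero, $T-Y$ is within $c_0\tau$ of $\mathbb EW$. By Lemma 2(a), $\tau H_p(T)$ is bounded away from zero.

*Case 3: $\sigma/s$ is bounded and $z$ is bounded away from zero.* We have $zs\le T-\mathbb EX_p\le s$. By Cantelli's inequality, $\Pr[X_p\le T]$ is bounded away from zero. By Chebyshev's inequality, so is $\Pr[T-As\le X_p\le T]$ for a large constant $A$. On this event, the required value of $Z$ has probability at least $z^{As}/s\ge(z/e)^A/s$. So $sH_p(T)$ is bounded away from zero, and $s\le2\sigma$.

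*Case 4: $\sigma/s$ is bounded and $z\to0$.* Then $\sigma$ is bounded, and so is $\mathbb EY\le4\nu$. The inequalities $\Pr[Y_e=t+1]\le z\Pr[Y_e=t]$ imply that $Y_e$ is within total variation distance $O(z\,\mathbb EY_e)$ of a Poisson variable with the same mean.

Hence $S$ is within distance $o(1)$ of $W$ plus an independent Poisson variable of mean $\mathbb EY$. This sum is log-concave, has bounded variance, and has mean within $1/2$ of $T$. By Lemma 2(a), its mass at $T$ is bounded away from zero. □

## 5. Path processing algorithm

The algorithm tries polynomially many tilts. For each one, it builds walks by repeated doubling and keeps one walk from each class of similar walks.

**Choosing the tilt.** Every positive table entry is at least $2^{-N}$. Let $\mathcal Z$ consist of the numbers
$$z_j=\frac T{T+1}\Bigl(1-\frac1{8nT^2}\Bigr)^j,\qquad j=0,1,\dots,$$
up to and including the first one that is at most $2^{-N}/(4nT)$. These are polynomially many rationals of polynomial bit length.

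**Lemma 6.** *Every simple path $p$ with $\mathit{inf}_p>0$ has a centered $z\in\mathcal Z$, and for this $z$ we have $\sigma\le2nT$.*

**Proof.** For $z\le z_0$,
$$\frac{d\,\mathbb ES}{d\ln z}=\operatorname{Var}S\le(n+1)T^2.$$
This bounds $\sigma$. It also shows that $\mathbb ES$ decreases by at most $1/2$ from $z_j$ to $z_{j+1}$.

At $z_0$ we have $\mathbb ES\ge\mathbb EZ=T$. Let $a\le T$ be the least possible delay of $p$. Each $X_e$ exceeds its least value by at most $T2^Nz$ in expectation, so $\mathbb ES\le a+1/2$ at the last point of $\mathcal Z$.

If $a=T$, take that last point. Otherwise take the first point at which $\mathbb ES\le T$. □

**Grouping similar walks.** Let $\beta$ be the reciprocal of an integer, of order $\varepsilon$ with a sufficiently small absolute factor. Set
$$\gamma=\beta^{24},\quad K=\frac1{\beta\gamma^2},\quad\zeta=\frac\beta K,\quad L=\lceil\log_2n\rceil,\quad\eta=\frac\zeta L,\quad\rho=\frac\zeta{K2^L}.$$
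Fix $z\in\mathcal Z$ and a power of two $\hat\sigma\in[1,2nT]$. The test frequencies are
$$\mathcal F=\{j\zeta/\hat\sigma:\ j\in\mathbb Z,\ |j|\le K/\zeta\}.$$

A walk $p$ has three additive statistics: its mean $\mu_p=\mathbb EX_p$, the total variance $\nu_p$ of its decreasing edges, and the total variance $\nu'_p$ of its log-concave edges. Define
$$\varphi_p(\theta)=\mathbb Ee^{i\theta(X_p-\mu_p)},\qquad\bar\nu_p=\rho\bigl(\lfloor\nu_p/\rho\rfloor+\lfloor\nu'_p/\rho\rfloor+2\bigr).$$
Thus $\operatorname{Var}X_p<\bar\nu_p\le\operatorname{Var}X_p+2\rho$. The *cell* of $p$ consists of

- the integers $\lfloor\mu_p/\rho\rfloor$, $\lfloor\nu_p/\rho\rfloor$ and $\lfloor\nu'_p/\rho\rfloor$;
- for each $\theta\in\mathcal F$, the real and imaginary parts of $\hat\sigma^2(1-\varphi_p(\theta))/\bar\nu_p$, each computed within $\eta/8$ and rounded down to a multiple of $\eta/4$.

Two walks $p,p'$ in one cell have $\bar\nu_p=\bar\nu_{p'}$, and therefore
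$$|\varphi_p(\theta)-\varphi_{p'}(\theta)|\le\eta\,\bar\nu_p/\hat\sigma^2\qquad(\theta\in\mathcal F).\tag{5}$$
The error allowed for a sub-path is proportional to its share of the variance. Errors will therefore accumulate once per doubling level rather than once per edge.

**Algorithm 1.** MaxPath$(G,T,\varepsilon)$.

1. For each $z\in\mathcal Z$ and each power of two $\hat\sigma\in[1,2nT]$:
   - Let $R_0(u,v)$ contain the edges from $u$ to $v$, and the empty walk if $u=v$.
   - For $i=1,\dots,L$ and all $u,v$, form every concatenation of a walk in $R_{i-1}(u,x)$ with a walk in $R_{i-1}(x,v)$, over all $x\in V$. From each nonempty cell, put one walk with largest $M_p$ into $R_i(u,v)$.
2. For each $u,v$, evaluate (1) on all walks in all the sets $R_L(u,v)$. Return the best one with its cycles deleted.

The following lemma replaces the principle of optimality.

**Lemma 7.** *Let $p$ be a walk from $u$ to $v$ with at most $2^i$ edges, where $i\le L$. Some $r\in R_i(u,v)$ satisfies the following.*

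*(a) $M_r\ge M_p$.*

*(b) Each of the three additive statistics of $r$ is within $(2^i-1)\rho$ of that of $p$.*

*(c) For every $\theta\in\mathcal F$, $\ |\varphi_r(\theta)-\varphi_p(\theta)|\le i\eta\,(\operatorname{Var}X_p+2^{i+1}\rho)/\hat\sigma^2$.*

**Proof.** For $i=0$, take $r=p$. For $i\ge1$, split $p$ into two walks with at most $2^{i-1}$ edges each. Replace both by the walks given by induction, and call the concatenation $q$.

Weights multiply, so $M_q\ge M_p$. The additive statistics of $q$ and $p$ differ by at most $(2^i-2)\rho$. Characteristic functions multiply and have modulus at most one, so their errors add:
$$|\varphi_q(\theta)-\varphi_p(\theta)|\le(i-1)\eta\,(\operatorname{Var}X_p+2^{i+1}\rho)/\hat\sigma^2.$$

Let $r$ be the walk retained from the cell of $q$. Then (a) and (b) hold. Since $\bar\nu_q\le\operatorname{Var}X_p+2^{i+1}\rho$, inequality (5) gives (c). □

**Theorem 4.** *Suppose that the edge delays are independent and that each delay table is decreasing or log-concave. For every $\varepsilon\in(0,1)$ and every pair $u,v$ joined by a path of positive probability, Algorithm 1 returns a path whose probability is at least $1-\varepsilon$ times the maximum. It is deterministic and runs in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N)$. In particular, this holds in CT-IC model with arbitrary nonincreasing decay functions.*

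**Proof.** Let $p$ be a maximum probability path. Choose a centered $z$ by Lemma 6. Let $\sigma$ and $\tau$ be the parameters of $p$, and choose $\hat\sigma\le\sigma<2\hat\sigma$.

Let $r\in R_L(u,v)$ be given by Lemma 7. Its additive statistics are within $\zeta/K$ of those of $p$, and $|\varphi_r-\varphi_p|\le5\zeta$ on $\mathcal F$. In particular, the parameters $\sigma$ and $\tau$ of $r$ are within a factor two of those of $p$. Both walks satisfy $|\mathbb ES-T|\le1$. So Lemma 4 applies to both, with the same $w=\lfloor\gamma\tau/4\rfloor$ and $\Theta=K/\hat\sigma$. Both error terms are $O(\beta/\sigma)$.

We compare the two integrals. The functions $\varphi_p$ and $\varphi_r$ are $O(\sigma)$-Lipschitz, and $\mathcal F$ has spacing $\zeta/\hat\sigma$. Hence they differ by $O(\zeta)$ throughout $|\theta|\le\Theta$. On this interval we also have $|\theta|\,|\mu_r-\mu_p|\le\zeta$. The variable $Z$ has the same distribution for both walks.

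The integrands therefore differ by $O(\zeta)$, and the integrals differ by $O(K\zeta/\sigma)=O(\beta/\sigma)$. By Lemma 5,
$$H_r(T)\ge H_p(T)-C\beta/\sigma\ge(1-C\beta)H_p(T).$$
Together with $M_r\ge M_p$ and (2), this gives $\mathit{inf}_r\ge(1-\varepsilon)\mathit{inf}_p$. The returned path is at least as good as $r$.

*Time complexity.* Every stored walk has fewer than $2n$ edges. So the first three coordinates of its cell take $\mathrm{poly}(n,T,1/\varepsilon)$ values.

Since $|1-\varphi_p(\theta)|\le\theta^2\operatorname{Var}X_p/2$, each remaining coordinate has size $O(K^2)$ and takes $O(K^2L/\zeta)$ values. There are $d=2|\mathcal F|=\mathrm{poly}(1/\varepsilon)$ such coordinates. Because $L^d\le d!\,e^L$ and $e^L=O(n^2)$, the number of cells is $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(N)$.

Each level considers all pairs of stored walks for each triple of nodes. Weights, means and variances are rationals of polynomial bit length. The values of $\varphi_p$ are needed only to inverse polynomial precision. There are $L$ levels and polynomially many choices of $(z,\hat\sigma)$, which gives the stated bound. □

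## 6. Conclusion

Maximum probability paths in CT-IC model are NP-hard to find, which confirms the intractability suggested in [3]. They can nevertheless be approximated to any relative accuracy, with the exact time limit, in time whose polynomial degree does not depend on the accuracy. The same holds for any combination of explicitly listed decreasing and log-concave delays. If repeated trials can grow in strength, even a factor $T^{1/2-\varepsilon}$ is NP-hard.

The polynomial in $1/\varepsilon$ has large degree and we report no experiments, so we do not claim a practical speedup over the heuristic of [3]. Two questions remain open. Does exponential decay admit a fully polynomial scheme? For arbitrary delays, can a factor polynomial in $T$ be achieved in polynomial time?
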